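\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{pb}{Problem}
\newtheorem{rmk}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\hol}{\operatorname{hol}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf Attitude Synchronization on $SO(3)$ from Unknown, Mismatched Vectors:\\
An Asymptotically Sharp Limit for Pairwise Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a tree, a cross-product feedback law synchronizes rigid bodies almost globally from body-frame measurements of unknown inertial vectors, provided that all agents sense exactly the same vectors. We study how far this last assumption can be relaxed. Let the vectors of each agent lie within $\eps$ of a common unknown set whose non-collinearity margin is at least $\gamma$, and suppose that $\eta:=\eps/\sqrt\gamma\le1/2$. The law still converges almost globally, and two agents $D$ links apart end at most $2\arcsin\eta+D\eta^2/(1-\eta)^2$ radians apart. For fixed nominal vectors and small $\eps$, the worst-case error accumulated per link is zero for two equally weighted vectors, of order $\eps^3$ for two unequally weighted vectors, and of order $\eps^2$ for three or more. Our main result is a matching lower bound for all continuous, memoryless, rotation-equivariant and antisymmetric pairwise laws with a locally unique rest attitude. With three or more vectors and $\gamma$ below an explicit threshold, every such law has a worst-case equilibrium error of at least $\min\{\pi,c(D-3)\eta^2\}$, where $c\to1$ as $\gamma,\eta\to0$. An arbitrarily small mismatch can therefore reverse the far end of a long chain, and the cross-product law is asymptotically optimal in this class. For small $\eps$, a bound of the same order holds on paths for smooth, nondegenerate, equivariant nearest-neighbor laws that treat both neighbors alike but need not be pairwise.
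\end{abstract}

\section{Introduction}
Many tasks performed by teams of spacecraft or aerial robots require the vehicles to share one orientation. Inexpensive sensors do not report orientation. They report directions in the body frame, such as those of gravity, of the magnetic field, or of the line joining two landmarks. Control laws that act on these directions are attractive because they need no attitude observer.

Sarlette and Lageman \cite{SL} studied synchronization through the exchange of such vectors and gave conditions for local stability. Boughellaba, Berkane and Tayebi \cite{BBT} proved almost global asymptotic stability on trees, at the kinematic and dynamic levels. Their agents need not know the inertial directions, nor which two of them are non-collinear. Afshari, Boughellaba and Tayebi \cite{ABT} later dispensed with the rate gyros, for known directions. In \cite{BBT,ABT} every agent senses exactly the same inertial vectors, although local magnetic disturbances, for instance, make this only approximately true. Sensing errors have been analyzed in related problems, including formation control with mismatched compasses \cite{MAH} and dead reckoning from noisy relative poses \cite{KB}.

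In dead reckoning each link contributes its own error, so growth with distance is expected. Here the errors belong to the agents. An agent's error enters its two links along a chain with opposite signs and cancels to first order. Linearization therefore predicts an accuracy independent of the size of the network. We show that this prediction fails with three or more vectors, and that a change of feedback law within a broad class cannot restore it. The contributions are the following.
\begin{enumerate}
\item We prove that the laws of \cite{BBT} for synchronization at rest keep their almost global convergence on trees under mismatch, and we bound the limiting error (Theorem~\ref{t1}).
\item For every non-collinear set of nominal vectors, we find the exact order of the worst-case error of these laws for small mismatch (Theorem~\ref{t2}).
\item For three or more unknown vectors and a margin below an explicit threshold, we prove a lower bound for all \emph{regular pairwise} laws, defined in Section~\ref{s5} (Theorem~\ref{t3}). When the margin and the relative mismatch are small, it matches the upper bound including the leading constant (Corollary~\ref{c1}).
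\item On paths and for small mismatch, we extend the order of this bound to smooth, nondegenerate, equivariant laws that combine the two neighbors in any symmetric way (Theorem~\ref{t4}).
\end{enumerate}

The geometry behind these results is classical. Successive least-squares alignments of a deforming object produce a net rotation, as in the falling cat problem \cite{Gui,LR}. This holonomy has recently been studied in data alignment as well \cite{SP,DR}. The topological obstruction to a global choice of body frame is described in \cite{LR}, and Dym, Lawrence and Siegel \cite{DLS} prove that point clouds have no continuous canonical orientation. Our lower bound uses the principle, familiar from lattice gauge theory \cite{Lus} and from Gromov's $K$-area \cite{Gro}, that a nontrivial bundle forces holonomy around some small loop. We apply it to a copy of Kendall's shape sphere \cite{Ken}. To our knowledge, the resulting limit on distributed feedback, its sharp constant and the optimality of the cross-product law are new.

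Section~\ref{s2} fixes the notation and Section~\ref{s3} states the problems. Section~\ref{s4} treats the cross-product law and Section~\ref{s5} gives the lower bounds. Section~\ref{s6} works out an example and Section~\ref{s7} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{s2}
\subsection{Notations}
The Euclidean norm is $|\cdot|$, the standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $[x]^\times y=x\times y$. The rotation by $\theta$ about $u\in\mathbb S^2$ is $\mathcal R(\theta,u)$, and $e^g:=\exp([g]^\times)$ for $g\in\mathbb R^3$. The angle of $Q\in SO(3)$ is $\angle Q\in[0,\pi]$. The distance $d(Q,Q'):=\angle(QQ'^\top)$ is bi-invariant, and $g\mapsto e^g$ is $1$-Lipschitz for it.

Fix $n\ge2$ and weights $\rho_\ell>0$ with $\sum_{\ell=1}^n\rho_\ell=1$. For $n$-tuples $Y=(y_\ell)$ and $Z=(z_\ell)$ of vectors in $\mathbb R^3$, let
\[
\langle Y,Z\rangle:=\sum_\ell\rho_\ell\,y_\ell^\top z_\ell,\qquad
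\|Y\|^2:=\langle Y,Y\rangle,\qquad
Y\times Z:=\sum_\ell\rho_\ell\,y_\ell\times z_\ell .
\]
Then $|Y\times Z|\le\|Y\|\|Z\|$. Matrices act on tuples entry by entry. A \emph{field} is a tuple $X=(x_\ell)\in(\mathbb S^2)^n$. With $P_u:=I_3-uu^\top$, its \emph{margin} is
\[
\mu(X):=\min_{u\in\mathbb S^2}\|P_uX\|^2 .
\]
This is the sum of the two smallest eigenvalues of $A:=\sum_\ell\rho_\ell x_\ell x_\ell^\top$. It is positive exactly when two of the $x_\ell$ are non-collinear, and $\sqrt\mu$ is $1$-Lipschitz.

For $n\ge3$, let $\rho_*$ be the largest number such that $\{1,\dots,n\}$ splits into three groups, each of total weight at least $\rho_*$. Equal weights give $\rho_*=\lfloor n/3\rfloor/n\ge1/5$.

\subsection{Graph Theory}
The agents are the vertices of a finite, connected, undirected graph $\mathcal G$, whose edges are called links. The neighbors of agent $i$ form the set $\mathcal N_i$. Two agents are $D$ links apart if a shortest path between them has $D$ links. When $\mathcal G$ is a path, its agents are numbered $0,\dots,D$.

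\section{Problem Statement}\label{s3}
Agent $i$ has attitude $R_i\in SO(3)$, angular velocity $\omega_i$ and positive definite inertia matrix $J_i$, with
\[
\dot R_i=R_i[\omega_i]^\times,\qquad J_i\dot\omega_i=-[\omega_i]^\times J_i\omega_i+\tau_i .
\]
It senses a constant field $X_i$ and shares the measurement $B_i=R_i^\top X_i$ with its neighbors. The model of \cite{BBT} is the case in which all $X_i$ coincide. Fix $\gamma,\eps>0$, and assume throughout that
\[
\eta:=\eps/\sqrt\gamma\le1/2 .
\]
A family of fields is \emph{admissible} if there is a \emph{nominal} field $X$ with $\mu(X)\ge\gamma$ such that every member $Y$ satisfies $\|Y-X\|\le\eps$. The family $(X_i)$ is admissible and otherwise unknown. All agents are thus close to one nominal field, however large the network is.

A feedback law computes a vector $v_i$ from $B_i$ and $(B_j)_{j\in\mathcal N_i}$. As in \cite{BBT}, it is applied at the kinematic or the dynamic level through
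\begin{align}
\omega_i&=v_i,\label{kin}\\
\tau_i&=[\omega_i]^\times J_i\omega_i+v_i-k_\omega\omega_i-\bar k_\omega\sum_{j\in\mathcal N_i}(\omega_i-\omega_j),\label{dyn}
\end{align}
respectively, where $k_\omega>0$ and $\bar k_\omega\ge0$. At both levels, the equilibria are the configurations at rest with $v_i=0$ for all $i$. The \emph{cross-product law} of \cite{BBT} is
\begin{equation}\label{law}
v_i=\frac{k_R}{2}\sum_{j\in\mathcal N_i}B_j\times B_i,\qquad k_R>0 .
\end{equation}

\begin{pb}[Analysis]\label{p1}
Under \eqref{law} on a tree, find the worst-case limit of $d(R_i,R_j)$ for two agents $D$ links apart.
\end{pb}

\begin{pb}[Design limit]\label{p2}
Determine how much another memoryless law, using the same measurements, can reduce this error.
\end{pb}

\section{The Cross-Product Law under Mismatch}\label{s4}
This section addresses Problem~\ref{p1}. We first describe one link, and then compose the links along a path.

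\subsection{Convergence and an upper bound}
On one link, \eqref{law} seeks the rotation $Q$ that minimizes $\|Y-QZ\|$. This is Wahba's problem \cite{Wah}.

\begin{lem}\label{l1}
Let $(Y,Z)$ be admissible with nominal field $X$, and let $f(Q):=\langle Y,QZ\rangle$ on $SO(3)$.
\begin{enumerate}[i)]
\item The function $f$ is Morse--Bott, and its critical points are the solutions of $Y\times QZ=0$. It has a unique maximizer $W(Y,Z)$, and $\angle W(Y,Z)<\pi/2$. Every other critical point is at distance $\pi$ from $W(Y,Z)$, and the Hessian of $f$ there has a positive eigenvalue.
\item $\angle W(X,Y)\le\arcsin\eta$.
\item $\angle\big(W(X,Y)W(Y,Z)W(Z,X)\big)\le\eta^2/(1-\eta)^2$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{a1}.\end{proof}

By item i), a critical point of angle at most $\pi/2$ must be $W(Y,Z)$.

\begin{thm}\label{t1}
Let $\mathcal G$ be a tree and let $(X_i)$ be admissible. Apply \eqref{law} through \eqref{kin} or \eqref{dyn}.
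\begin{enumerate}[i)]
\item The set $\mathcal A$ of configurations at rest with $R_iR_j^\top=W(X_i,X_j)$ on every link is asymptotically stable, and it attracts all initial conditions outside a set of measure zero.
\item On $\mathcal A$, any two agents $D$ links apart satisfy
\begin{equation}\label{upper}
d(R_i,R_j)\le2\arcsin\eta+\frac{D\eta^2}{(1-\eta)^2}.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{a2}.\end{proof}

The limiting relative attitudes do not depend on $k_R$, $k_\omega$, $\bar k_\omega$ or the inertias. Raising these gains does not reduce the error.

\subsection{The exact order of the error}
Let $\mathcal P$ be the compact set of pairs $(QY,Q'Z)$ with $(Y,Z)$ admissible and $Q,Q'\in SO(3)$. An \emph{alignment rule} is a continuous map $T:\mathcal P\to SO(3)$ such that
\begin{equation}\label{rule}
T(Y,Y)=I_3,\qquad T(QY,Q'Z)=Q\,T(Y,Z)\,Q'^\top,\qquad T(Z,Y)=T(Y,Z)^\top .
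\end{equation}
This is a symmetric version of a discrete connection \cite{LMW}. By uniqueness of the maximizer, $W$ is an alignment rule. The \emph{holonomy} of a cycle of fields is
\[
\hol_T(Y_0,\dots,Y_{q-1}):=\angle\big(T(Y_0,Y_1)T(Y_1,Y_2)\cdots T(Y_{q-1},Y_0)\big).
\]
It does not change when the fields are rotated individually. Repeating a cycle accumulates its holonomy.

\begin{lem}\label{l2}
Let $T:\mathcal P\to SO(3)$ be continuous with $T(Y,Y)=I_3$, and let an admissible cycle have holonomy $\theta$. For each $m\ge1$ there is an admissible cycle, with the same length and nominal field, whose $m$-fold repetition has holonomy $\min\{\pi,m\theta\}$.
\end{lem}
\begin{proof}
Move every vector to its nominal position along a shortest arc. The cycle stays admissible and its holonomy goes continuously from $\theta$ to $0$. Stop when it equals $\min\{\theta,\pi/m\}$, and take the $m$th power of the corresponding rotation.
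\end{proof}

Fix a field $X$ with $\mu(X)>0$ and take $\gamma=\mu(X)$. On a path with $D$ links, let $E_X(\eps,D)$ be the largest value of $d(R_0,R_D)$ on $\mathcal A$ over all fields with $\|X_i-X\|\le\eps$.

\begin{thm}\label{t2}
For all sufficiently small $\eps$ and all $D\ge1$,
\[
E_X(\eps,D)\asymp
\begin{cases}
\eps, & n=2,\ \rho_1=\rho_2,\\
\min\{1,\ \eps+D\eps^3\}, & n=2,\ \rho_1\ne\rho_2,\\
\min\{1,\ \eps+D\eps^2\}, & n\ge3 .
\end{cases}
\]
The range of $\eps$ and the two constants implied by $\asymp$ depend only on $X$ and the weights. In the last two cases, $E_X(\eps,D)=\pi$ once $D$ is large enough in terms of $\eps$.
\end{thm}
\begin{proof}See Appendix~\ref{a3}.\end{proof}

A third vector can therefore make a long chain less accurate in the worst case, even when the three nominal vectors are orthonormal.

\section{Lower Bounds for Memoryless Laws}\label{s5}
Theorem~\ref{t2} suggests using only two of the vectors. However, the agents do not know which two are non-collinear, and the law must work for every nominal field of margin at least $\gamma$. This section addresses Problem~\ref{p2} under that requirement.

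\subsection{Pairwise laws}
Consider the laws
\begin{equation}\label{pair}
v_i=\sum_{j\in\mathcal N_i}k_{ij}\,\kappa(B_i,B_j),\qquad k_{ij}=k_{ji}>0 .
\end{equation}
We call \eqref{pair} a \emph{regular pairwise law} if $\kappa:\mathcal P\to\mathbb R^3$ is continuous and has the following properties.
\begin{enumerate}[(P1)]
\item $\kappa(QY,QZ)=Q\kappa(Y,Z)$ for all $Q\in SO(3)$.
\item $\kappa(Z,Y)=-\kappa(Y,Z)$.
\item For some $\vartheta\in(0,\pi)$ and all $(Y,Z)\in\mathcal P$, the equation $\kappa(Y,QZ)=0$ has exactly one solution $Q=T_\kappa(Y,Z)$ with $d(Q,W(Y,Z))\le\vartheta$.
\end{enumerate}
The first property says that no body axis is preferred, and the second that the two ends of a link act reciprocally. The third says that a link has a locally unique rest attitude. The law \eqref{law} is regular for every $\vartheta<\pi$, by Lemma~\ref{l1}. More generally, the implicit function theorem gives (P3) for small $\eps$ whenever a $C^1$ map $\kappa$ satisfies (P2) and $g\mapsto\kappa(Y,e^gY)$ has an invertible derivative at $0$ for every non-collinear $Y$. A regular law need not be smooth or a gradient, and it may be tuned to $\gamma$, $\eps$ and $\mathcal G$.

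The map $T_\kappa$ has a closed graph, so it is continuous. By (P1), (P2) and uniqueness, it is an alignment rule. A configuration at rest with $R_iR_j^\top=T_\kappa(X_i,X_j)$ on every link is an equilibrium, which we call \emph{locked}. For \eqref{law} on a tree, the locked equilibria form $\mathcal A$.

Let $\Theta(T)$ be the largest holonomy of an admissible cycle of four fields. The next lemma is the main step.

\begin{lem}\label{l3}
Let $n\ge3$ and $\gamma\le\rho_*$. Every alignment rule satisfies $\Theta(T)\ge4c\eta^2$, where $c>0$ depends only on $\rho_*$. If $\gamma\le\rho_*/4$, one may instead take
\begin{equation}\label{const}
c=\frac{(1-2\gamma/\rho_*)^2}{(1+\sqrt{2\eta})^5}\ \ge\ \frac1{128}.
\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{a4}.\end{proof}

\begin{thm}\label{t3}
Let $n\ge3$ and $\gamma\le\rho_*$, and let $c$ be as in Lemma~\ref{l3}. Consider any regular pairwise law, any connected graph, and two agents $i,j$ that are $D\ge4$ links apart. There are admissible fields with $X_i=X_j$ for which the following statements hold.
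\begin{enumerate}[i)]
\item Locked equilibria exist, and all of them satisfy
\begin{equation}\label{lower}
d(R_i,R_j)\ge\min\{\pi,\ c\,(D-3)\,\eta^2\}.
\end{equation}
\item If the graph is a tree, every other equilibrium has a link $(k,l)$ with $d\big(R_kR_l^\top,W(X_k,X_l)\big)>\vartheta$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{a5}.\end{proof}

On a path with $D$ links, let $E(\kappa)$ be the largest locked value of $d(R_0,R_D)$ over all admissible fields. Let $E_\times$ be this quantity for \eqref{law}, and let $E_{\rm opt}$ be its infimum over all regular pairwise laws.

\begin{cor}\label{c1}
Let $n\ge3$ and $\gamma\le\rho_*/4$. Both $E_\times$ and $E_{\rm opt}$ are within absolute constant factors of $\min\{1,\eta+D\eta^2\}$. If $\gamma/\rho_*\to0$, $\eta\to0$ and $D\eta\to\infty$, both equal
\[
(1+o(1))\,\min\{\pi,\ D\eps^2/\gamma\}.
\]
\end{cor}
\begin{proof}
Choose $X$ and $u$ with $\|P_uX\|^2=\mu(X)=\gamma$. Give agent $D$ the field $\mathcal R(\eta,u)X$, which is within $\eps$ of $X$, and give $X$ to the others. By \eqref{rule}, $E(\kappa)\ge\eta$ for every regular law. Combine this with \eqref{upper}, \eqref{const} and \eqref{lower}.
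\end{proof}

\begin{rmk}
For three equally weighted vectors, the threshold $\rho_*=1/3$ cannot be raised. A field with two collinear vectors has margin at most $1/3$. If $\gamma>1/3$ and $\eps$ is small, the first two vectors are therefore never collinear. Applying \eqref{law} to those two alone gives no accumulation, by Theorem~\ref{t2}.
\end{rmk}

\begin{rmk}\label{r2}
The accumulation is the cost of not knowing the vectors. If all agents know the nominal field $X$, even only up to rotation, they can replace $B_i$ by $W(B_i,X)X$ in \eqref{law}. The attitudes $W(X,X_i)R_i$ then obey the closed loop without mismatch. On every tree, almost every trajectory ends with all errors at most $2\arcsin\eta$.
\end{rmk}

\subsection{Laws that are not pairwise}
An agent could also process its neighbors jointly. On a path, consider
\begin{equation}\label{gen}
v_i=\kappa_2(B_i;B_{i-1},B_{i+1})\quad(0<i<D),\qquad v_D=\kappa_1(B_D;B_{D-1}).
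\end{equation}
Agent $0$ may use any law, and may be a leader. We assume the following.
\begin{enumerate}[(G1)]
\item The maps $\kappa_1,\kappa_2$ are $C^2$, are equivariant as in (P1), and vanish when all their arguments coincide.
\item The map $\kappa_2$ is symmetric in its last two arguments.
\item For every $Y$ with $\mu(Y)\ge\gamma/4$, the maps $g\mapsto\kappa_1(Y;e^gY)$ and $g\mapsto\kappa_2(Y;Y,e^gY)$ have invertible derivatives at $g=0$.
\end{enumerate}

\begin{thm}\label{t4}
Let $n\ge3$ and $\gamma\le\rho_*$, let $c$ be as in Lemma~\ref{l3}, and assume (G1)--(G3). There are $\eps_0,\vartheta_0>0$, depending only on the law, the weights and $\gamma$, with the following property. For all $\eps\le\eps_0$ and $D\ge8$, there are admissible fields for which every equilibrium under \eqref{gen} satisfies
\[
\max_{i,j}d(R_i,R_j)>\min\{\vartheta_0,\ cD\eta^2/40\}.
\]
\end{thm}
\begin{proof}See Appendix~\ref{a6}.\end{proof}

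\section{Example}\label{s6}
The simulations of \cite{BBT} use the directions $e_1$ and $e_3$ with weights in the ratio $1:2$. Suppose that the double weight comes from two sensors. Then $n=3$, $\rho_\ell=1/3$, $X=(e_3,e_3,e_1)$ and $\gamma=1/3$. Along a path, tilt the two copies of $e_3$ in opposite directions by $\alpha\le20^\circ$:
\[
X_k=(\cos\alpha\,e_3+\sin\alpha\,u_k,\ \ \cos\alpha\,e_3-\sin\alpha\,u_k,\ \ e_1),\qquad u_k:=\mathcal R(k\pi/2,e_3)e_1 .
\]
Here $\eta^2=8\sin^2(\alpha/2)$, and
\[
X_k\times\mathcal R(-\theta,e_3)X_{k+1}=\tfrac13\big(2\sin^2\!\alpha\,\cos\theta-\sin\theta\big)e_3 .
\]
By Lemma~\ref{l1} and Theorem~\ref{t1}, for almost every initial condition each $R_kR_{k+1}^\top$ converges to $\mathcal R(-\theta,e_3)$, where
\[
\theta=\arctan(2\sin^2\alpha)=\eta^2+O(\eta^4).
\]
This attains the coefficient of $D$ in \eqref{upper} to leading order. For $\alpha=5^\circ$, neighbors end about $0.87^\circ$ apart. Agents $0$ and $208$ sense identical fields and end about $179^\circ$ apart. Since $X\times X_k=0$, every agent would recover its attitude exactly by least squares if it knew $X$.

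\section{Conclusions}\label{s7}
On trees, almost global convergence of the cross-product law survives a mismatch in the sensed vectors, but accuracy independent of the network size in general does not. With three or more unknown vectors and $\gamma\le\rho_*$, every regular pairwise law accumulates a worst-case error of order at least $\eps^2/\gamma$ per link. The cross-product law attains the best leading constant as $\gamma,\eta\to0$. These are worst-case bounds for memoryless equivariant laws. They do not cover schemes that relay a common reference field, which could then be used as in Remark~\ref{r2}. Random mismatch and laws with preferred body axes remain to be studied.

\appendix
\section{Proof of Lemma~\ref{l1}}\label{a1}
Differentiating $f(e^gQ)$ at $g=0$ gives the equation of the critical points. By Rodrigues' formula,
\begin{equation}\label{rod}
f(\mathcal R(\theta,u))=\langle Y,Z\rangle+\sin\theta\;u^\top(Z\times Y)-(1-\cos\theta)\langle P_uY,P_uZ\rangle .
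\end{equation}
Put $s:=\|P_uX\|\ge\sqrt\gamma$ and $t:=\|P_u(\frac{Y+Z}2-X)\|\le\eps\le s/2$. The parallelogram law gives $\|P_u\frac{Y-Z}2\|^2\le\eps^2-t^2$. Since $(s-t)^2+t^2$ decreases on $[0,s/2]$,
\begin{equation}\label{den}
\langle P_uY,P_uZ\rangle=\big\|P_u\tfrac{Y+Z}2\big\|^2-\big\|P_u\tfrac{Y-Z}2\big\|^2
\ge(s-t)^2+t^2-\eps^2\ge(s-\eps)^2\ge\gamma(1-\eta)^2 .
\end{equation}
Hence any maximizer $\mathcal R(\theta,u)$, with $\theta\in[0,\pi]$, has $\theta<\pi/2$ and
\begin{equation}\label{tan}
\tan\theta=\frac{u^\top(Z\times Y)}{\langle P_uY,P_uZ\rangle}.
\end{equation}
As in Davenport's method \cite{MC}, $f$ is a quadratic form in the unit quaternion of $Q$. It is therefore Morse--Bott, and its critical manifolds are the projectivized eigenspaces. A top eigenspace of dimension two or more would contain a quaternion with zero scalar part, that is, a maximizer of angle $\pi$. So the maximizer is unique. The other eigenspaces are orthogonal to it, which means distance $\pi$ in $SO(3)$, and at their points the Hessian is positive in the direction of the top eigenvector. This proves i).

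For ii), identify $u^\perp$ with $\mathbb C$. By \eqref{rod} for the pair $(X,Y)$, the optimal angle is, up to sign, the argument of the weighted Hermitian product of $P_uX$ and $P_uY$. This product lies within $s\eps$ of $s^2$, so the angle is at most $\arcsin(\eps/s)\le\arcsin\eta$.

For iii), let $Y':=W(X,Y)Y$ and $Z':=W(X,Z)Z$. By optimality they are still within $\eps$ of $X$, and $X\times Y'=X\times Z'=0$. The product in iii) equals $W(Y',Z')$. Moreover,
\[
|Z'\times Y'|=|(Z'-X)\times(Y'-X)|\le\eps^2 .
\]
The claim follows from \eqref{den} and \eqref{tan} applied to $(Y',Z')$.

\section{Proof of Theorem~\ref{t1}}\label{a2}
Let
\[
V:=\frac{k_R}2\sum_{\text{links }\{i,j\}}\big(1-\langle X_i,R_iR_j^\top X_j\rangle\big).
\]
Then $\dot V=-\sum_i\omega_i^\top v_i$. On a tree, one attitude and the link rotations $R_iR_j^\top$ are independent global coordinates, and each term of $V$ depends on one of them. By Lemma~\ref{l1}, $V$ is Morse--Bott with finitely many compact connected critical manifolds. One of them is the set of global minimizers, which corresponds to $\mathcal A$. On each of the others, the Hessian $H$ of $V$ has a negative eigenvalue.

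Under \eqref{kin}, $\dot V=-\sum_i|v_i|^2$. For \eqref{dyn}, let $\omega$ be the stacked angular velocity, $\mathbf J:=\operatorname{diag}(J_i)$, and $\mathbf C:=k_\omega I+\bar k_\omega\mathcal L\otimes I_3$, where $\mathcal L$ is the graph Laplacian. Then $\mathbf C$ is positive definite, and the proper function $V+\frac12\omega^\top\mathbf J\omega$ has derivative $-\omega^\top\mathbf C\omega$. In both cases, LaSalle's principle and connectedness of limit sets show that each solution approaches one critical manifold, with $\omega\to0$. Since the minimum of $V$ is an isolated critical value, $\mathcal A$ is asymptotically stable.

In the coordinates $R_i=R_i^*e^{\xi_i}$ at an equilibrium, the two linearizations are
\[
\dot\xi=-H\xi\qquad\text{and}\qquad\mathbf J\ddot\xi+\mathbf C\dot\xi+H\xi=0 .
\]
The first is symmetric. For the second, an eigenvalue $\ii\nu$ with real $\nu\ne0$ gives $\xi^*(H-\nu^2\mathbf J+\ii\nu\mathbf C)\xi=0$, whose imaginary part forces $\xi=0$. A Jordan chain at zero gives $H\xi=0$ and $H\xi'+\mathbf C\xi=0$, so $\xi^\top\mathbf C\xi=0$ and again $\xi=0$. In both cases the center subspace is thus the tangent space of the critical manifold, which is therefore normally hyperbolic. If $H$ has a negative eigenvalue, then $\lambda^2\mathbf J+\lambda\mathbf C+H$ is singular for some $\lambda>0$, so both linearizations have a positive eigenvalue.

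The points attracted by a compact normally hyperbolic invariant manifold form an immersed $C^1$ submanifold whose codimension is the number of unstable normal directions \cite[Theorem 4.1]{HPS}. Each critical manifold other than $\mathcal A$ therefore attracts a null set. This proves i).

For ii), number the path from $i$ to $j$ as $0,\dots,D$. On $\mathcal A$,
\begin{equation}\label{tele}
R_0R_D^\top=W(X_0,X)\ \prod_{k=0}^{D-1}\big[W(X,X_k)W(X_k,X_{k+1})W(X_{k+1},X)\big]\ W(X,X_D).
\end{equation}
Apply the triangle inequality and items ii) and iii) of Lemma~\ref{l1}.

\section{Proof of Theorem~\ref{t2}}\label{a3}
Let $\theta_X(\eps)$ be the maximum of $\hol_W(X,Y,Z)$ over fields $Y,Z$ within $\eps$ of $X$. Rotating only the last agent's field by the angle $\eps$ gives $E_X\ge\eps$. Together with Lemma~\ref{l2} and \eqref{tele}, this yields
\[
\max\big\{\eps,\ \min\{\pi,\lfloor D/3\rfloor\theta_X(\eps)\}\big\}\le E_X(\eps,D)\le2\arcsin\eta+D\,\theta_X(\eps).
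\]
It remains to show that $\theta_X(\eps)$ is zero, of order $\eps^3$, and of order $\eps^2$ in the three cases.

\emph{Two vectors.} Every non-collinear field is a rotation of
\[
Y_\alpha:=(\mathcal R(\alpha,e_3)e_1,\ \mathcal R(-\alpha,e_3)e_1)
\]
for some $\alpha\in(0,\pi/2)$. Let $X$ correspond to $\alpha_0$. Fields within $\eps$ of $X$ have $\alpha=\alpha_0+O(\eps)$, and both values $\alpha_0\pm\eps$ occur. Let $\Delta:=\rho_1-\rho_2$. For $\alpha,\beta$ near $\alpha_0$, the equation $Y_\alpha\times QY_\beta=0$ has the small solution $\mathcal R(\phi(\alpha-\beta),e_3)$, where
\[
\phi(t):=\arctan(\Delta\tan t)=\Delta t+\tfrac13\Delta(1-\Delta^2)t^3+O(t^5).
\]
This solution is $W(Y_\alpha,Y_\beta)$. The holonomy of a triangle is thus
\[
|\phi(\alpha_0-\alpha)+\phi(\alpha-\beta)+\phi(\beta-\alpha_0)| .
\]
It vanishes if $\Delta=0$. Otherwise the linear terms cancel and it is $O(\eps^3)$. For $\alpha=\alpha_0+\eps$ and $\beta=\alpha_0-\eps$ it equals $2|\Delta|(1-\Delta^2)\eps^3+O(\eps^5)$.

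\emph{Three or more vectors.} Lemma~\ref{l1} gives $\theta_X(\eps)=O(\eps^2)$. For the converse, let $\Sigma$ be the set of fields with $X\times Y=0$. The derivative of $g\mapsto X\times e^gX$ at $0$ is the invertible matrix $I_3-A$, so $\Sigma$ is a smooth manifold near $X$. Writing $\xi_\ell:=\rho_\ell\,x_\ell\times\delta_\ell$, its tangent vectors $\delta=(\delta_\ell)$ at $X$ correspond exactly to the tuples with $\xi_\ell\perp x_\ell$ and $\sum_\ell\xi_\ell=0$. For two tangent vectors,
\[
\delta\times\delta'=\sum_\ell\rho_\ell^{-1}\,\xi_\ell\times\xi'_\ell .
\]
We show that this can be nonzero, taking $\xi_\ell=\xi_\ell'=0$ for $\ell>3$.

If $x_1,x_2,x_3$ are independent, put $p:=x_1\times x_3$ and $q:=x_2\times x_3$. The choices $\xi=(p,0,-p)$ and $\xi'=(0,q,-q)$ give $\rho_3^{-1}p\times q\ne0$.

Otherwise, choose a unit vector $u$ normal to all three, and $\beta\in\mathbb R^3\setminus\{0\}$ with $\sum_\ell\beta_\ell x_\ell=0$. Take $\xi'_\ell=\beta_\ell\,u\times x_\ell$ and $\xi_\ell=\alpha_\ell u$ with $\sum_\ell\alpha_\ell=0$. Then $\delta\times\delta'=-\sum_\ell\alpha_\ell\beta_\ell x_\ell/\rho_\ell$. If this vanished for all such $\alpha$, the three vectors $\beta_\ell x_\ell/\rho_\ell$ would be equal. The relation $\sum_\ell\beta_\ell x_\ell=0$ would make them zero, contrary to $\beta\ne0$.

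Now take smooth curves $Y(t),Z(t)$ in $\Sigma$ through $X$ with velocities $\delta,\delta'$. For small $t$ we have $W(X,Y)=W(X,Z)=I_3$. Since $Y\times W(Y,Z)Z=0$,
\[
\hol_W(X,Y,Z)=\angle W(Y,Z)\ge|Y\times Z|=|(Y-X)\times(Z-X)|=t^2|\delta\times\delta'|+O(t^3).
\]
Taking $t$ to be a small fixed multiple of $\eps$ completes the proof.

\section{Proof of Lemma~\ref{l3}}\label{a4}
A full turn is not contractible in $SO(3)$. With three or more vectors, however, the loop of fields that it traces can be contracted through non-collinear fields. We cut such a contraction into admissible cells and count them. Write $\Theta:=\Theta(T)$.

\emph{Step 1: a counting inequality.} Call a continuous map $\Phi$ from a rectangle $[0,s_1]\times[0,2\pi]$ to the fields a \emph{sheet} if
\[
\Phi(0,\cdot)\text{ is constant},\qquad\Phi(s,0)=\Phi(s,2\pi),\qquad\Phi(s_1,\varphi)=\mathcal R(\varphi,e_3)\Phi(s_1,0).
\]
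Cut the rectangle into rows along lines $s=\text{const}$, and cut each row into closed rectangular cells. Suppose that, for each cell $C$, the fields in $\Phi(C)$ become an admissible family after individual rotations. A vertex is a corner of some cell. Let $\nu_C\ge4$ be the number of vertices on the boundary of $C$, and put $S:=\sum_C(\nu_C-3)$. We claim that
\begin{equation}\label{count}
\Theta\ge\min\{\pi,\ 2\pi/S\}.
\end{equation}

Assume $\Theta<\pi$. Since $C\times C$ is convex, the map $(a,b)\mapsto T(\Phi(a),\Phi(b))$ on it has a unique continuous lift $\tilde T$ to the unit quaternions that equals $1$ on the diagonal. By continuity, $\tilde T(b,a)=\tilde T(a,b)^{-1}$. The lifts of two cells agree on pairs of points of a common segment.

Give $\mathbb S^3$ its arc-length distance, which is bi-invariant. The product of $\tilde T$ around four points of $C$ covers a rotation of angle at most $\Theta$, so it lies within $\Theta/2$ of $1$ or of $-1$. These two balls are disjoint. The product is continuous on the connected set $C^4$ and equals $1$ when the points coincide. It therefore always lies within $\Theta/2$ of $1$. Repeating a point gives the same bound for triangles.

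Diagonals split the boundary cycle of $C$ into at most $\nu_C-3$ cycles of length three or four. The boundary cycle of the whole rectangle is a product of conjugates of these short cycles, each used once. Hence the product of $\tilde T$ around the rectangle lies within $S\Theta/2$ of $1$.

We can also compute this product. The side $s=0$ contributes $1$. The sides $\varphi=0$ and $\varphi=2\pi$ carry the same fields and the same subdivision, so their contributions are inverse to each other. On the side $s=s_1$, \eqref{rule} gives
\[
T(\Phi(s_1,\varphi),\Phi(s_1,\varphi'))=\mathcal R(\varphi-\varphi',e_3),
\]
so this side contributes the lift of a full turn, which is $-1$. The total product is $-1$, at distance $\pi$ from $1$. This proves \eqref{count}.

\emph{Step 2: a sheet for $\gamma\le\rho_*/4$.} Split the indices into three groups of weight at least $\rho_*$. Choose $p,q\in\mathbb R^n$, constant on each group, such that $\mathbf 1_n,p,q$ are orthonormal for the weights $\rho_\ell$. Parseval's identity for the indicator of a group gives $p_\ell^2+q_\ell^2\le1/\rho_*$. Define $r,\sigma>0$ by
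\[
r^2(1-r^2)=\gamma/\rho_*,\qquad r^2\le1/2,\qquad\sigma^2=\rho_*r^2 .
\]
Then $r^2\le2\gamma/\rho_*$ and $\sigma^2(1-r^2)=\gamma$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For a unit vector $\zeta\in\mathbb C^2$, let $F(\zeta)$ be the field with entries
\[
x_\ell=\big(z_\ell,\sqrt{1-|z_\ell|^2}\big),\qquad z_\ell:=\sigma(\zeta_1p_\ell+\zeta_2q_\ell).
\]
We have $|z_\ell|\le r$, $\sum_\ell\rho_\ell z_\ell=0$ and $\sum_\ell\rho_\ell|z_\ell|^2=\sigma^2$. The map $z\mapsto(z,\sqrt{1-|z|^2})$ is $(1-r^2)^{-1/2}$-Lipschitz on $|z|\le r$. Thus
\begin{equation}\label{lip}
F(e^{\ii\chi}\zeta)=\mathcal R(\chi,e_3)F(\zeta),\qquad
\|F(\zeta)-F(\zeta')\|\le\frac{\sigma}{\sqrt{1-r^2}}\,|\zeta-\zeta'| .
\end{equation}
To bound the margin, let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues of $A$, so that $\mu=\lambda_2+\lambda_3=1-\lambda_1$. Then
\[
\sum_{\ell<m}\rho_\ell\rho_m|x_\ell\times x_m|^2=\tfrac12(1-\operatorname{tr}A^2)=\mu(1-\mu)+\lambda_2\lambda_3\le\mu .
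\]
Also $|x_\ell\times x_m|=\frac12|x_\ell-x_m||x_\ell+x_m|\ge\sqrt{1-r^2}\,|z_\ell-z_m|$, and $\sum_{\ell<m}\rho_\ell\rho_m|z_\ell-z_m|^2=\sigma^2$. Hence $\mu(F(\zeta))\ge\gamma$. Define the sheet
\[
\Phi(s,\varphi):=F(\zeta(s,\varphi)),\qquad\zeta(s,\varphi):=(\cos s,\ e^{\ii\varphi}\sin s),\qquad 0\le s\le\pi/2 .
\]

\emph{Step 3: the cells.} Put
\[
h:=\sqrt2\,\eta\,(1-r^2),\qquad w(s):=\sin s\cos s,\qquad M:=\Big\lceil\frac{\pi}{2\sqrt h}\Big\rceil,\qquad\beta:=\frac{\pi}{2M}.
\]
Divide $[0,\pi/2]$ into $M$ bands of height $\beta$, and let $w_k$ be the maximum of $w$ on band $k$. Cut that band into $\lceil\beta/h\rceil$ equal rows and $m_k:=\lceil2\pi w_k/h\rceil$ equal columns.

Move in unit time along a segment from the center of a cell to any of its points. Then $|\dot s|\le h/2$ and $w(s)|\dot\varphi|\le h/2$. Define $\chi$ by $\chi(0)=0$ and $\dot\chi=\dot\varphi\sin^2s$. Direct differentiation gives
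\[
\Big|\frac{d}{dt}\big(e^{-\ii\chi}\zeta\big)\Big|^2=\dot s^2+w(s)^2\dot\varphi^2\le h^2/2 .
\]
By \eqref{lip}, each field of the cell has a rotation within $\sigma h/\sqrt{2(1-r^2)}=\eps$ of the field at the center. Step 1 therefore applies.

Band $k$ adds at most $2m_k$ vertices to the sides of cells in the adjacent bands. The function $w$ has integral $1/2$ and total variation $1$, so $\sum_k\beta w_k\le1/2+\beta$. Using $\beta\le\sqrt h$ and $1/\beta\le1+1/\sqrt h$, we obtain
\[
S\le\sum_{k=1}^M\Big(\frac\beta h+3\Big)\Big(\frac{2\pi w_k}h+1\Big)
\le\frac{\pi}{h^2}\Big(1+\frac{3h}\beta\Big)\Big(1+2\beta+\frac h2\Big)
\le\frac{\pi}{h^2}\big(1+\sqrt h\big)^5 .
\]
Since $h\le2\eta\le1$, \eqref{count} yields
\[
\Theta\ge\frac{2h^2}{(1+\sqrt h)^5}\ge4\eta^2\,\frac{(1-2\gamma/\rho_*)^2}{(1+\sqrt{2\eta})^5}.
\]
This proves the bound with \eqref{const}.

\emph{Step 4: the range $\rho_*/4<\gamma\le\rho_*$.} Fix a Lipschitz map $\Gamma:[0,1]\times[0,2\pi]\to\mathbb S^2$ that contracts the equator while fixing its base point:
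\[
\Gamma(0,\varphi)=\Gamma(s,0)=\Gamma(s,2\pi)=e_1,\qquad\Gamma(1,\varphi)=\mathcal R(\varphi,e_3)e_1 .
\]
Put $\varphi_2:=\min\{2\varphi,2\pi\}$ and $\varphi_3:=\max\{2\varphi-2\pi,0\}$. Place the first group of vectors at $e_3$. Place group $k\in\{2,3\}$ at $\Gamma(s,\varphi_k)$ for $0\le s\le1$, and at $\Gamma(1,(2-s)\varphi_k+(s-1)\varphi)$ for $1\le s\le2$. This defines a sheet with an absolute Lipschitz constant.

At every point, one of the last two groups sits at some $x\perp e_3$. Since $|P_ue_3|^2+|P_ux|^2\ge1$ for all $u$, the margin is at least $\rho_*\ge\gamma$. A uniform grid with $O(\eps^{-2})$ cells therefore satisfies the hypothesis of Step 1. Hence $\Theta\ge c_0\eps^2\ge c_0\rho_*\eta^2/4$ for an absolute constant $c_0>0$. The choice $c=\min\{1/128,\ c_0\rho_*/16\}$ covers both ranges.

\section{Proof of Theorem~\ref{t3}}\label{a5}
Let $T:=T_\kappa$ and $m:=\lfloor D/4\rfloor$. By Lemmas~\ref{l2} and~\ref{l3}, there is an admissible cycle $(Y_0,\dots,Y_3)$ whose $m$-fold repetition has holonomy at least $\min\{\pi,4mc\eta^2\}$. Put $Z_t:=Y_{t\bmod4}$ for $t\le4m$, and $Z_t:=Y_0$ afterwards. Give the field $Z_t$ to every agent $t$ links away from $i$. In particular, $X_i=X_j=Y_0$.

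Give these agents the common attitude $Q_t$, where $Q_0=I_3$ and $Q_tQ_{t+1}^\top=T(Z_t,Z_{t+1})$. Every link joins agents with equal or consecutive values of $t$, so by \eqref{rule} this configuration is locked. All locked equilibria have the same relative attitudes, because the graph is connected. Since $4m\ge D-3$, item i) follows.

For ii), consider an equilibrium on a tree, and sum the equations $v=0$ over the agents on one side of a link $(k,l)$. By (P2), all terms cancel except the one belonging to that link. By (P1), $\kappa(X_k,R_kR_l^\top X_l)=0$. If every link has $d(R_kR_l^\top,W(X_k,X_l))\le\vartheta$, then (P3) shows that the equilibrium is locked.

\section{Proof of Theorem~\ref{t4}}\label{a6}
We show that a law with small errors for all admissible fields must nearly follow an alignment rule, and then apply Lemma~\ref{l3}. Constants may depend on the law, the weights and $\gamma$, but not on $\eps$ or $D$.

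\emph{Step 1: local solvability.} Admissible fields have margin at least $\gamma/4$. For such a field $Y$, let $L_Y$ be the derivative of $g\mapsto\kappa_2(Y;Y,e^gY)$ at $0$. Given $Y_\pm$ within $2\eps$ of $Y$, put
\[
\Psi(g_-,g_+):=L_Y^{-1}\kappa_2(Y;e^{-g_-}Y_-,e^{g_+}Y_+).
\]
By (G1)--(G3) and compactness, there are $\vartheta_1\in(0,1)$ and $\eps_0>0$ such that, for $\eps\le\eps_0$ and $|g_\pm|\le\vartheta_1$, the two partial derivatives of $\Psi$ are within $1/3$ of $-I_3$ and $I_3$. Any two zeros of $\Psi$ in this region therefore satisfy
\begin{equation}\label{bilip}
\tfrac12|g_--g_-'|\le|g_+-g_+'|\le2|g_--g_-'| .
\end{equation}
Likewise, we may assume that $\kappa_1(Y;e^{-g}Y_-)=0$ has at most one solution with $|g|\le\vartheta_1$. If $Y_\pm=Y$, then $(0,0)$ is a zero of $\Psi$. Taylor's formula and \eqref{bilip} then show that every zero in the region satisfies
\begin{equation}\label{quad}
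|g_--g_+|\le C|g_+|^2 .
\end{equation}
Fix $\vartheta_0\in(0,\vartheta_1]$ with $36C\vartheta_0<1$ and $5\vartheta_0<\pi$.

\emph{Step 2: an associated rule.} After reducing $\eps_0$, the implicit function theorem gives, for each $(Y,Z)\in\mathcal P$, a unique solution $Q=T_0(Y,Z)$ of $\kappa_2(Y;Y,QZ)=0$ within $\vartheta_1$ of $W(Y,Z)$. It is continuous, lies within $O(\eps)$ of $W(Y,Z)$, and has the first two properties in \eqref{rule}. For admissible pairs, we may assume that $\angle T_0(Y,Z)\le\vartheta_1$.

Let $\Theta_0:=\Theta(T_0)$. The rotation $T_0(Y,Z)T_0(Z,Y)$ has angle $O(\eps)$, and its square has angle $\hol_{T_0}(Y,Z,Y,Z)$. For small $\eps_0$ its angle is thus at most $\Theta_0/2$. The geodesic midpoint $T(Y,Z)$ of $T_0(Y,Z)$ and $T_0(Z,Y)^\top$ is an alignment rule within $\Theta_0/4$ of $T_0$. Hence $\Theta(T)\le2\Theta_0$, and Lemma~\ref{l3} gives
\begin{equation}\label{th0}
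\Theta_0\ge2c\eta^2 .
\end{equation}

\emph{Step 3: links are close to this rule.} Put $E:=\min\{\vartheta_0,cD\eta^2/40\}$. Suppose, for a contradiction, that every admissible assignment has an equilibrium with all pairwise distances at most $E$. For such an equilibrium, write $R_iR_{i+1}^\top=e^{g_i}$ with $|g_i|\le E$. The equation of an interior agent $i$ is $\Psi(g_{i-1},g_i)=0$, with the fields $(X_{i-1},X_i,X_{i+1})$. The equation of agent $D$ determines $g_{D-1}$. By \eqref{bilip} and backward induction, $g_k$ is determined by $X_k,\dots,X_D$ alone.

Fix an assignment and an index $k$ with $D/2\le k<D$. Replace $X_0,\dots,X_{k-1}$ by $X_k$. The new assignment is admissible, and its equilibrium has link vectors $g_i'$ with $g_k'=g_k$. We claim that $g:=g'_{k-1}$ satisfies $|g|\le2E/k$.

If not, then $\nu:=\lceil2E/|g|\rceil$ satisfies $\nu\le k$ and $2E\le\nu|g|\le3E$. The estimate \eqref{quad} applies at agents $1,\dots,k-1$. Backward induction, with $|g_i'|\le2|g|$ at each step, gives
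\[
|g_i'-g|\le4C\nu|g|^2\le12CE|g|\le|g|\qquad(k-\nu\le i\le k-1).
\]
The relative attitude of agents $k-\nu$ and $k$ is therefore within $12CE\nu|g|\le36CE^2<E$ of $e^{\nu g}$, whose angle is at least $2E$. These two agents are more than $E$ apart, which is a contradiction. The claim follows.

At agent $k$ of the new assignment, both $(g,g_k)$ and $(0,\log T_0(X_k,X_{k+1}))$ are zeros of $\Psi$. By \eqref{bilip},
\begin{equation}\label{near}
d\big(e^{g_k},T_0(X_k,X_{k+1})\big)\le4E/k\le8E/D .
\end{equation}

\emph{Step 4: conclusion.} Let $m:=\lfloor D/8\rfloor>D/16$. On the last $4m\le D/2$ links, place the repeated cycle that Lemma~\ref{l2} provides for $T_0$, with holonomy $\min\{\pi,m\Theta_0\}$. Keep the field constant before them. By \eqref{near},
\[
\min\{\pi,m\Theta_0\}\le d(R_{D-4m},R_D)+4m\cdot\frac{8E}D\le5E .
\]
But $5E<\pi$, and \eqref{th0} gives $m\Theta_0>cD\eta^2/8\ge5E$. This contradiction completes the proof.

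\end{document}
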